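\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gaff}{\mathcal{G}_{\mathrm{aff}}}
\newcommand{\Was}{\mathbf{Wass}_1}
\newcommand{\dF}{d_{\mathcal{F}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\title{When Larger Generators Make\\ Wasserstein Generative Adversarial Networks Worse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns Wasserstein generative adversarial networks (WGANs) with ReLU generators and GroupSort discriminators. Upper bounds and experiments have suggested that enlarging the generator can do harm when the discriminator is weak. We prove that this happens even with infinite data and exact optimization, and that the governing quantity is the number $K$ of linear pieces of the generator. In fixed dimension, a discriminator with $\Ot(K)$ neurons makes the WGAN as accurate as the best generator in its class, up to a logarithmic factor, for every bounded target. Conversely, for a family of generators with one hidden layer and discriminators with $S\ll K$ parameters and at least logarithmic depth, there is a target on which \emph{every} global minimizer is worse than the trained affine generator by a factor $\sqrt{K/S}$, up to logarithms. For deep fully connected generators in dimension $d$, the error can rise from $\varepsilon$ to nearly $\varepsilon^{2/(d+2)}$, and this exponent is sharp. Under pseudorandomness assumptions, the failure persists for discriminators that are larger than the generator by any polynomial factor.
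\end{abstract}

\section{Introduction}

A WGAN \cite{arjovsky} fits a generator to a target distribution by minimizing the largest discrepancy that a discriminator can detect. If all 1-Lipschitz functions serve as discriminators and the data are unlimited, then the result is the generator closest to the target in Wasserstein distance, so a larger generator class is never worse. In practice the discriminator is a neural network (NN), and its size must be chosen together with that of the generator.

Gao, Ng and Zhou \cite{gao} examined this choice for GroupSort discriminators \cite{anil} of width $W_f$ and depth $D_f$. For $L$-Lipschitz generators in dimension $d$, their error bound contains the term $L\max\{2^{-D_f/(2d^2)},W_f^{-1/(2d^2)}\}$. Since $L$ may grow with the generator, they concluded that the discriminator needs more capacity than the generator, and that a larger generator may give worse results when the discriminator is weak. Their experiments show such a rise in the error. However, a growing upper bound does not imply a growing error, and a rise seen in experiments could come from imperfect training or from finite samples. This leaves two questions. Can the WGAN objective itself prefer a worse generator once the class is enlarged? If so, how large must the discriminator be to prevent it?

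Arora et al.\ \cite{arora} showed that a distribution with small support can have a small loss against every discriminator of bounded size. Chen et al.\ \cite{chen} showed, assuming local pseudorandom generators, that a generator far from the target can fool all discriminators of polynomial size. These works exhibit bad generators with a small loss. They do not show that the objective ranks them above the good generators of the same class. In the positive direction, Bai et al.\ \cite{bai} designed discriminators of moderate size for special generators, such as invertible or injective NNs. Biau et al.\ \cite{biau} proved that sufficiently large GroupSort discriminators make the excess error small, and approximation rates for these networks are given in \cite{tanielian,gonzalez}. Minimax or nearly minimax rates are known for smooth targets \cite{stephanovitch}, even with very simple discriminators \cite{gerber}. Such rates do not compare two generator classes on the same target. Table~\ref{tab} lists the closest results.

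\begin{table}[h]
\caption{Results on the relative capacity of the two networks. The generators have $K$ linear pieces and the discriminator has $S$ parameters. Logarithms are omitted in the last row.}
\label{tab}
\centering\footnotesize
\begin{tabular}{|l|l|l|}
\hline
Source & Setting & Conclusion\\
\hline
Arora et al.\ \cite{arora} & discriminator of bounded size & some generator with small loss is bad\\
Chen et al.\ \cite{chen} & polynomial size, cryptographic assumption & some generator with small loss is bad\\
Bai et al.\ \cite{bai} & special generators and discriminators & small loss implies small error\\
Gao et al.\ \cite{gao} & ReLU generator, GroupSort discriminator & upper bound containing $W_f^{-1/(2d^2)}$\\
\hline
Theorem~\ref{thm:upper} & any ReLU generator, $\Ot(K)$ GroupSort neurons & all minimizers are nearly best in class\\
Theorem~\ref{thm:shallow} & one hidden layer, $S\ll K$ & all minimizers lose a factor $\sqrt{K/S}$\\
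\hline
\end{tabular}
\end{table}

\subsection{Our contributions}

(i) We show that $\Ot(K)$ GroupSort neurons suffice for any class of generators with $K$ linear pieces (Theorem~\ref{thm:upper}). The error is then within a logarithmic factor of the best error in the class, up to an additive tolerance $t$. The size of the discriminator depends on $1/t$ only polylogarithmically, and no invertibility or smoothness is assumed. The same theorem bounds the error for smaller discriminators.

(ii) We prove that larger generators can be worse, for all global minimizers of the population loss. For a family with one hidden layer we obtain the factor $\sqrt{K/S}$ (Theorem~\ref{thm:shallow}), which shows that the bounds in (i) are sharp up to logarithms. With scalar noise this occurs even if the generators are constrained to be 16-Lipschitz. For deep fully connected generators, the error can rise from $\varepsilon$ to nearly $\varepsilon^{2/(d+2)}$, the most that (i) allows (Theorem~\ref{thm:deep}). These results are unconditional.

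(iii) Under pseudorandomness assumptions, no discriminator of polynomial size prevents the failure, and a size that is a power of $K$ is necessary (Theorem~\ref{thm:crypto}). Note that $K$ is exponential in the depth of the generator.

All our lower bounds use one kind of target: the uniform distribution rounded to a fine grid. An affine generator ignores the rounding and is accurate, although the discriminator notices that its samples are off the grid. A larger generator can lower its loss by placing its samples on the grid. It has too few pieces to reach most grid points, so it collapses to a sparse set of them, and the discriminator has too few parameters to notice the collapse.

Several tools are borrowed. These are the multiscale bound for the Wasserstein distance \cite{indyk}, iterated folding \cite{telgarsky}, the counting of linear pieces to limit a generator \cite{bailey}, jittered sampling \cite{beck} and tabulation hashing \cite{patrascu}. Fooling a discriminator with a random or pseudorandom support is the idea of \cite{arora,chen}. The exponent $2/(d+2)$ also appears in the comparison of the max-sliced and ordinary Wasserstein distances by Bobkov and G\"otze \cite{bobkov}. That quantized data can mislead a continuous model is well known for likelihood training \cite{theis}.

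Section 2 fixes the setting, Section 3 states and proves the results, and Section 4 concludes. Two auxiliary proofs are in the appendices.

\section{Background and preliminaries}

\subsection{Notation}

The source distribution $\pi$ is uniform on $[0,1]^r$, and the target $\nu$ is a distribution on $[0,1]^d$. For a generator $g:[0,1]^r\to\R^d$, we write $\mu_g$ for the law of $g(Z)$ with $Z\sim\pi$. For a signed measure $\xi$, we put $\xi(f)=\int f\,d\xi$. Also, $u_+=\max\{u,0\}$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $r$ and $d$ and may change between occurrences. The symbol $\Ot$ hides such constants and powers of logarithms.

\subsection{Wasserstein distance and Wasserstein GANs}

For a class $\F=-\F$ of 1-Lipschitz functions on Euclidean $\R^d$, let
\[
\dF(\mu,\nu)=\sup_{f\in\F}\,(\mu-\nu)(f)\ \le\ \Was(\mu,\nu)=\sup_{\|f\|_{\mathrm{Lip}}\le1}(\mu-\nu)(f).
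\]
We call $\dF(\mu_g,\nu)$ the \emph{loss} of $g$ and $\Was(\mu_g,\nu)$ its \emph{error}. Given a class $\G$, we let $\opt$ be the infimum of the error over $\G$. A \emph{$\delta$-minimizer} is a generator in $\G$ whose loss is within $\delta$ of the infimum of the loss over $\G$.

This notion covers training on samples. Let $\hat\pi^m$ and $\hat\nu^n$ be empirical distributions of $\pi$ and $\nu$. If all generators in $\G$ are $L$-Lipschitz, then by the triangle inequality a minimizer of the empirical loss is a $\delta$-minimizer with
\begin{equation}\label{eq:emp}
\delta=2L\,\Was(\hat\pi^m,\pi)+2\,\Was(\hat\nu^n,\nu).
\end{equation}

Let $\G(W_g,D_g)$ be the class of fully connected ReLU NNs with $D_g$ affine layers and at most $W_g$ neurons in each hidden layer. If $W_g\ge r$, it contains the class $\Gaff$ of affine maps. We say that a class has \emph{at most $K$ pieces} if, for each of its members, the cube can be partitioned, up to a null set, into at most $K$ simplices on which that member is affine.

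\begin{lemma}[Number of pieces]\label{lem:pieces}
Let $D_g\ge2$. The class $\G(W_g,D_g)$ has at most $K=(2W_g+4r)^{r(D_g-1)}$ pieces. If convex polytopes are allowed in place of simplices, then $(W_g+1)^{r(D_g-1)}$ suffice.
\end{lemma}

\begin{proof}
Each hidden layer cuts every existing piece by at most $W_g$ hyperplanes, which gives at most $(W_g+1)^r$ polytopes. An arrangement of $j$ hyperplanes in $\R^r$ has at most $(2j)^r$ complete flags of faces. This follows by induction, because a flag is determined by a hyperplane, a side of it, and a flag of the arrangement induced on it. Add the at most $2r$ facets of the cube or simplex being cut, and take the barycentric subdivision, which has one simplex for each flag.
\end{proof}

\subsection{GroupSort neural networks}

From now on, $\F$ is the class used in \cite{gao}. It consists of the functions
\[
f(x)=V_{D_f}\,\sigma\big(\cdots\sigma(V_1x+c_1)\cdots\big)+c_{D_f},
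\]
where $D_f\ge2$, the hidden width $W_f\ge2$ is even, and $\sigma$ replaces each consecutive pair $(a,b)$ of coordinates by $(\max\{a,b\},\min\{a,b\})$. The rows of $V_1$ have Euclidean norm at most one, and the rows of the other matrices have $\ell_1$ norm at most one. Hence $f$ is 1-Lipschitz. The numbers of neurons and of parameters are bounded by
\[
N=W_fD_f\qquad\text{and}\qquad S=W_f(W_f+d+1)D_f .
\]
We call the discriminator \emph{narrow} if $W_f$ is polylogarithmic in the other parameters, so that $S=\Ot(N)$.

One pair of neurons can copy or negate a value, add a constant to it, take its absolute value, or take the maximum, minimum or average of two values. Thus $\F$ contains every layered circuit of such gates with width at most $W_f/2$ and depth at most $D_f-1$. It also contains $\langle v,x\rangle$ and $|\langle v,x\rangle-b|$ for all unit vectors $v$ and real $b$. The following lemma is proved in Appendix~\ref{app:round}.

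\begin{lemma}[Rounding a discriminator]\label{lem:round}
There is an absolute constant $C$ such that, for $0<\eta<1/2$, the set $\{f-f(0):f\in\F\}$ contains an $\eta$-net for the uniform norm on $[0,1]^d$ with at most $(S/\eta)^{CS}$ elements. Each function in this set can be evaluated to accuracy $\eta$, at points of $[0,1]^d$ given in binary, by a Boolean circuit with $(S\log(1/\eta))^C$ gates.
\end{lemma}

\section{Error analysis for Wasserstein GANs}

Section 3.1 gives the upper bounds and Section 3.2 the unconditional lower bounds. Section 3.3 treats discriminators with many more parameters than the generator.

\subsection{Strong discriminators}

\begin{theorem}[Error bound in terms of the number of pieces]\label{thm:upper}
There is a constant $C=C(r,d)$ with the following property. Let $\G$ have at most $K$ pieces, let $0<t\le1/2$ and $\ell=\log_2(4K/t)$, and suppose that $\min\{W_f,D_f\}\ge\ell^C$. Then, for every target $\nu$ on $[0,1]^d$, every $\delta$-minimizer $\hat g$ satisfies
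\[
\Was(\mu_{\hat g},\nu)\le\Lambda\,(\opt+\delta)+Ct,
\]
where one may take
\begin{enumerate}
\item[(a)] $\Lambda=C\ell$, if $N\ge K\ell^C$;
\item[(b)] $\Lambda=\ell^C\big(1+\sqrt{K/N}\big)$, if $d=1$;
\item[(c)] $\Lambda=\ell^C\big(1+\sqrt{t^{-d}/N}\big)$, in all cases.
\end{enumerate}
Part (c) holds for any class of bounded generators, with $\ell=\log_2(4/t)$.
\end{theorem}

Sketch of proof: We expand a Lipschitz function in hat functions at dyadic scales. At each scale the discriminator only has to give each hat the right sign. There may be far more hats than neurons, but the signs can be computed from the list of pieces of two generators. A GroupSort NN can carry out this computation without reducing the slope of the hats.

For $k\ge0$, $s=2^{-k}$ and $y\in s\Z^d$, let $I(y)=\{i:y_i/s\text{ is odd}\}$ and
\[
\phi_{k,y}(x)=\Big(s-\max_{i\in I(y)}|x_i-y_i|-\max_{i\notin I(y)}|x_i-y_i|\Big)_+,
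\]
where an empty maximum is zero. For $I\subseteq\{1,\dots,d\}$, put $o_i=0$ if $i\in I$ and $o_i=s$ otherwise. Let $P_{k,I}$ be the set of $y\in s\Z^d$ with $I(y)=I$ that lie in the box $o+[-2,2]^d$. The cubes $y+[-s,s]^d$ with $y\in P_{k,I}$ tile this box, which contains $[0,1]^d$.

\begin{lemma}[Multiscale bound]\label{lem:multi}
Let $\mu$ and $\mu'$ be distributions on $[0,1]^d$, and let $\xi=\mu-\mu'$ and $k_0=\lceil\log_2(1/t)\rceil$. Then
\[
\Was(\mu,\mu')\le2\sqrt d\,\sum_{k=0}^{k_0}\sum_{I}\sum_{y\in P_{k,I}}|\xi(\phi_{k,y})|+2\sqrt d\,t .
\]
\end{lemma}

\begin{proof}
The hyperplanes $x_i\in s\Z$ and $x_i\pm x_j\in2s\Z$ triangulate $\R^d$. On $[0,s]^d$ the simplices correspond to the orderings of the coordinates, and the other cubes are obtained by reflection. The functions $\phi_{k,y}/s$ are the nodal basis of this triangulation, and the triangulation for $k$ refines that for $k-1$.

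Let $f$ be 1-Lipschitz with $f(0)=0$, and let $f_k$ be its piecewise linear interpolant on $[0,1]^d$. Then $|f-f_k|\le\sqrt d\,2^{-k}$. With $f_{-1}=0$, the difference $f_k-f_{k-1}$ is therefore a combination of the $\phi_{k,y}$ with coefficients of modulus at most $2\sqrt d$. Sum over $k\le k_0$ and integrate against $\xi$.
\end{proof}

Fix $k\le k_0$ and $I$, and define the folds
\[
b_{i,1}(x)=x_i-o_i,\qquad b_{i,j+1}(x)=|b_{i,j}(x)|-2^{1-j}\quad(1\le j\le k+1).
\]
For $j\le k+1$, the function $b_{i,j}$ is affine with slope $\pm1$ in $x_i$ on each cube of the tiling, and it has no zero in the interior. The signs of these functions identify $P_{k,I}$ with $\{0,1\}^{d(k+1)}$; in each coordinate they form the Gray code of the position of the cube. Note that $d(k+1)\le d\ell$.

Call a function $\chi:\{0,1\}^j\to\{\pm1\}$ with $j\le d\ell$ \emph{$R$-simple} if it is the sign of a sum of at most $R$ integer-valued functions, each computed in binary by a Boolean circuit with at most $\ell^{C_0}$ gates. The sign of zero is $+1$. The constant $C_0=C_0(r,d)$ is fixed large enough for the circuits used below.

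\begin{lemma}[GroupSort NNs can assign simple signs]\label{lem:sim}
There is $C_1=C_1(r,d)$ such that, if $R\le2^{C_0\ell}$, $\min\{W_f,D_f\}\ge\ell^{C_1}$ and $N\ge R\ell^{C_1}$, then
$\frac12\sum_{y\in P_{k,I}}\chi(y)\phi_{k,y}\in\F$ for every $R$-simple $\chi$.
\end{lemma}

\begin{proof}
On the cube centered at $y$ we have $|b_{i,k+2}(x)|=|x_i-y_i|$. Outside the box, $|b_{i,k+2}(x)|\ge s$ for some $i$. Hence
\[
\Phi:=\frac12\sum_{y\in P_{k,I}}\phi_{k,y}=\Big(\frac s2-\frac12\max_{i\in I}|b_{i,k+2}|-\frac12\max_{i\notin I}|b_{i,k+2}|\Big)_+ .
\]
The folds and $\Phi$ are computed by the gates of Section 2.3 with width and depth at most $C\ell$.

Take a Boolean circuit for $\chi$, feed it the real numbers $b_{i,j}(x)$ with $j\le k+1$, and replace AND, OR and NOT by $\min$, $\max$ and negation. In the interior of the cube centered at $y$, the output $U(x)$ has sign $\chi(y)$. The modulus of each gate equals that of one of its inputs, and $|b_{i,j}(x)|\ge s-|x_i-y_i|\ge\Phi(x)$. Therefore $|U|\ge\Phi$, and
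\[
\max\{-\Phi,\min\{\Phi,U\}\}=\frac12\sum_{y\in P_{k,I}}\chi(y)\phi_{k,y}.
\]

It remains to lay out the circuit. Let $T$ be a fixed power of $\ell$ that bounds the width and depth of a layered circuit which carries the input and adds one term to a running sum, or which adds two running sums. Divide the terms among $\min\{R,\lfloor W_f/(8T)\rfloor\}$ parallel lanes, and add the results along a binary tree. This needs width at most $W_f/8$ and depth at most $16T^2R/W_f+T(\log_2R+4)$. The depth is at most $D_f/2$ if $C_1$ is large, which leaves room for the folds, for $\Phi$ and for the last two gates.
\end{proof}

When the discriminator cannot compute the right signs, it can still correlate with them.

\begin{lemma}[Correlation with simple signs]\label{lem:walsh}
Let $(x_y)$ be a real vector indexed by $\{0,1\}^j$ with $j\le d\ell$, let $A$ be a nonempty set of indices, and let $R\ge1$ be an integer. There is an $R$-simple $\chi$ such that
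\[
\sum_{y\in A}|x_y|\le\sqrt{\lceil|A|/R\rceil}\ \sum_y\chi(y)x_y .
\]
\end{lemma}

\begin{proof}
Split $\{0,1\}^j$ into at most $R$ lexicographic intervals $E$, each containing at most $\lceil|A|/R\rceil$ elements of $A$. The average of $(\sum_{y\in E}w(y)x_y)^2$ over all Walsh characters $w$ equals $\sum_{y\in E}x_y^2$. So some signed character $w_E$ satisfies
\[
\sum_{y\in E}w_E(y)x_y\ge\Big(\sum_{y\in E}x_y^2\Big)^{1/2}\ge\lceil|A|/R\rceil^{-1/2}\sum_{y\in E\cap A}|x_y|.
\]
Take $\chi=\sum_Ew_E\mathbf 1_E$. Each term needs one parity and two comparisons.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $g\in\G$ and put $\varepsilon=\Was(\mu_g,\nu)+\delta$, so that $\dF(\mu_{\hat g},\nu)\le\varepsilon$. Let $\Pi$ be the projection onto $[0,1]^d$, and let $\mu=\mu_{\Pi\circ\hat g}$ and $\mu'=\mu_{\Pi\circ g}$. The $2d$ functions $(x_i-1)_+$ and $(-x_i)_+$ belong to $\F$ and vanish on the support of $\nu$. Thus $\Was(\mu_{\hat g},\mu)\le2d\varepsilon$. Since also $\Was(\mu',\nu)\le\varepsilon$, we have
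\[
\Was(\mu_{\hat g},\nu)\le\Was(\mu,\mu')+(2d+1)\varepsilon,\qquad\dF(\mu,\mu')\le(2d+2)\varepsilon .
\]
We apply Lemma~\ref{lem:multi}, which involves at most $2^d\ell$ pairs $(k,I)$. Fix one pair and write $x_y=\xi(\phi_{k,y})$ for $y\in P_{k,I}$. Whenever Lemma~\ref{lem:sim} applies to $\chi$,
\begin{equation}\label{eq:test}
\sum_y\chi(y)x_y\le2\dF(\mu,\mu')\le C\varepsilon .
\end{equation}

(a) The projection cuts each simplex by at most $2d$ more hyperplanes. Hence $\xi=\sum_{j\le CK}w_j\lambda_j$, where $|w_j|\le1$ and $\lambda_j$ is the law of a uniformly random convex combination of $r+1$ points of $[0,1]^d$. Round the weights and these points to $C\ell$ bits. For the rounded data, $\lambda_j(\phi_{k,y})$ is the average over the standard $r$-simplex of a piecewise linear function with boundedly many pieces and rational coefficients. Since $r$ and $d$ are fixed, it can be computed from the code of $y$ in time polynomial in $\ell$.

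The hats are bounded by one and are 2-Lipschitz. Rounding each term to $C\ell$ bits, we therefore obtain $CK$ integer-valued functions whose sum, after a common rescaling, is within $2^{-(d+3)\ell}$ of $x_y$. The sign $\chi$ of this sum is $CK$-simple. As $|P_{k,I}|\le2^{d\ell}$, inequality \eqref{eq:test} gives
\[
\sum_y|x_y|\le C\varepsilon+2^{1-3\ell}.
\]
Summing over $(k,I)$ yields $\Was(\mu,\mu')\le C\ell\varepsilon+Ct$.

(c) Let $R=\lfloor\min\{N/\ell^{C_1},2^{d\ell}\}\rfloor$, and apply Lemma~\ref{lem:walsh} with $A=P_{k,I}$, which has at most $Ct^{-d}$ elements. By \eqref{eq:test}, $\sum_y|x_y|\le\ell^C(1+\sqrt{t^{-d}/N})\,\varepsilon$. Nothing about the pieces was used.

(b) If $d=1$, the distribution function of each $\lambda_j$ is piecewise polynomial, with bounded degree and boundedly many pieces. So $y\mapsto\xi((s-|\cdot-y|)_+)$ is piecewise polynomial with bounded degree and at most $CK$ pieces. The sequence $(x_y)$, read from left to right, thus splits into at most $CK$ runs on which it is nonnegative or nonpositive. Each run is a disjoint union of dyadic blocks, at most two of each length, and $\sum_y|x_y|$ is the sum of the moduli of these block sums.

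There are at most $\ell+1$ lengths, and the dyadic blocks of one length are indexed by a prefix of the Gray code. For each length, apply Lemma~\ref{lem:walsh} to the vector of all block sums, with $R$ as in (c) and with $A$ the set of at most $CK$ blocks that occur. By \eqref{eq:test}, $\sum_y|x_y|\le\ell^C(1+\sqrt{K/N})\,\varepsilon$.

In each case, summing over $(k,I)$ and taking the infimum over $g$ completes the proof.
\end{proof}

\begin{remark}[Two consequences]
With $\delta$ as in \eqref{eq:emp}, part (a) is a generalization bound for bounded targets. At the cost of a logarithmic factor, it replaces the discriminator term of \cite{gao} by $t$, using $K\ell^C$ neurons. Next, suppose that $\opt+\delta\le\varepsilon$, that $\varepsilon$ is small, and that $\min\{W_f,D_f\}\ge\log^C(1/\varepsilon)$. Part (c) with $t=\max\{\varepsilon,(\varepsilon^2/N)^{1/(d+2)}\}$ gives
\begin{equation}\label{eq:mod}
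\Was(\mu_{\hat g},\nu)=\Ot\Big(\varepsilon+(\varepsilon^2/N)^{1/(d+2)}\Big).
\end{equation}
This limits the harm that any enlargement of the generator class can do.
\end{remark}

\subsection{Weak discriminators}

In the rest of Section 3 we assume that $r\le d$. For a power of two $Q$, the target $\nu_Q$ is the uniform distribution on the grid
\[
\big\{(j+\tfrac12)/Q:0\le j<Q\big\}^r\times\{0\}^{d-r}.
\]
It is within $\sqrt r/Q$ of the law $\mu_0$ of $(Z,0)$. So $\opt\le\sqrt r/Q$ for every class that contains $\Gaff$. We use the tolerance
\[
\tau=\begin{cases}1/(32rQ)&\text{if }D_f\ge\log_2Q+2,\\ 1/(64rQ^2)&\text{otherwise.}\end{cases}
\]
Statements about all $\tau$-minimizers include the exact minimizers, and they remain meaningful when the infimum is not attained.

The smallest class learns $\nu_Q$ well against every GroupSort discriminator. The proof is in Appendix~\ref{app:affine}.

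\begin{proposition}[Affine generators succeed]\label{prop:affine}
For the target $\nu_Q$, every $\tau$-minimizer over $\Gaff$ has error at most $(2d)^C/Q$, where $C$ is an absolute constant.
\end{proposition}

We first enlarge $\Gaff$ by one hidden layer. Let $\G_1(W)$ consist of the maps $z\mapsto Az+\psi(z_1)$, where $A$ is a matrix and $\psi:\R\to\R^d$ is a ReLU NN with one hidden layer of width $W$. This class has at most $K=r!\,(W+1)$ pieces.

\begin{theorem}[Wider generators are worse]\label{thm:shallow}
There is $c=c(r,d)>0$ with the following property. Let $W\ge3$ and $D_f\ge\log_2Q+2$, and suppose that
\begin{equation}\label{eq:window}
40r\,(W+1)^{1/r}\le Q\le c\,W^{1/r}\sqrt{\frac{W}{S\log W}} .
\end{equation}
Then, for the target $\nu_Q$, every $\tau$-minimizer over $\G_1(W)$ has error at least $(W+1)^{-1/r}/160$. If $r=1$, the same holds for the fully connected class $\G(W,2)$, and for its subclass of $L$-Lipschitz maps for any $L\ge16$.
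\end{theorem}

Take the largest $Q$ allowed by \eqref{eq:window}. The error then exceeds both $\opt$ and the error of the trained affine generator by a factor of at least $c\sqrt{K/(S\log K)}$. Thus, for narrow discriminators, the threshold in Theorem~\ref{thm:upper}(a) and the factor in (b) are sharp up to logarithms. For $r=d$ and $\varepsilon=C/Q$, the error $W^{-1/d}$ also matches \eqref{eq:mod}, in both $\varepsilon$ and $N$.

\begin{theorem}[Deep fully connected generators are worse]\label{thm:deep}
Fix $r\le d$, $D_g\ge3$, $0<\gamma<1$ and a number $\alpha$ with
\[
D_g-1<\alpha<\theta:=(D_g-2)\Big(1+\frac{r(1-\gamma)}2\Big).
\]
Let $W_g$ be sufficiently large in terms of these numbers, and let $Q$ be the largest power of two not exceeding $W_g^\alpha$. Suppose that $S\le W_g^\gamma$, and that either $D_f\ge\log_2Q+2$ or $\alpha<\theta/2$. Then, for the target $\nu_Q$,
\begin{enumerate}
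\item[(a)] every $\tau$-minimizer over $\Gaff$ has error at most $\varepsilon:=CW_g^{-\alpha}$;
\item[(b)] every $\tau$-minimizer over $\G(W_g,D_g)$ has error at least $(W_g+1)^{-(D_g-1)}/160$.
\end{enumerate}
\end{theorem}

For every $\gamma<1$, an admissible $\alpha$ exists once $D_g$ is large. The bound in (b) is of order $\varepsilon^{(D_g-1)/\alpha}$. For large $D_g$ and small $\gamma$, this exponent can be made arbitrarily close to $2/(r+2)$, which by \eqref{eq:mod} cannot be improved when $r=d$. If $r\ge3$, the alternative $\alpha<\theta/2$ applies to \emph{every} fixed GroupSort architecture, with an exponent arbitrarily close to $4/(r+2)$.

Sketch of proof: Both theorems follow from two facts. Every generator with loss at most $2\tau$ puts half of its mass on a few small clusters. On the other hand, some generator has loss at most $\tau$: it divides the cube into coarse cells and outputs one randomly chosen grid point from each cell.

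\begin{proposition}[A small loss forces collapse]\label{prop:collapse}
Let $H\ge1$ and $Q\ge40rH$. Suppose that each $g\in\G$ is affine on the members of a partition of $[0,1]^r$ into at most $H^r$ convex polytopes, and that some $g\in\G$ has $\dF(\mu_g,\nu_Q)\le\tau$. Then every $\tau$-minimizer over $\G$ has error at least $1/(160H)$.
\end{proposition}

\begin{proof}
Let $\hat g$ be a $\tau$-minimizer, so that its loss is at most $2\tau$, and let $Y=\hat g(Z)$. Let $\rho(u)$ be the distance from $u\in\R$ to $\{(j+\frac12)/Q:0\le j<Q\}$. Then
\[
\rho(u)=\Big|\cdots\big||u-\tfrac12|-\tfrac14\big|\cdots-\tfrac1{2Q}\Big|,
\]
with $\log_2Q+1$ absolute values. So $x\mapsto\rho(x_i)$ belongs to $\F$ if $D_f\ge\log_2Q+2$. In any case, $\rho$ is a constant plus $2Q-1$ terms of the form $\pm|u-b|$. As $\rho(x_i)$ vanishes on the support of $\nu_Q$ for $i\le r$, the definition of $\tau$ gives in both cases
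\begin{equation}\label{eq:rho}
\sum_{i\le r}\E\rho(Y_i)\le\frac1{16Q}.
\end{equation}

Condition on $Z$ lying in one of the polytopes. Then $Y_i$ is either constant or has a density $\varphi$. By Brunn's concavity theorem, $\varphi^{1/(r-1)}$ is concave on its support; for $r=1$, $\varphi$ is constant there. Hence $\varphi$ has total variation $2\sup\varphi$, and its support is an interval of length at most $r/\sup\varphi$. Call the polytope \emph{spread} if $\sup\varphi\le Q$ for some $i\le r$.

The function $\rho$ dominates the distance $\tilde\rho$ to $(\Z+\frac12)/Q$, and $\tilde\rho-1/(4Q)$ has a primitive bounded by $1/(32Q^2)$. On a spread polytope, integration by parts therefore gives
\[
\int\rho\,\varphi\ge\frac1{4Q}-\frac{2Q}{32Q^2}\ge\frac1{8Q}.
\]
By \eqref{eq:rho}, the spread polytopes have total probability at most $1/2$. On each other polytope, $(Y_1,\dots,Y_r)$ lies in a cube of side $r/Q\le h:=1/(40H)$.

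Choose one point from each of these cubes, and call the resulting set $A$, so that $|A|\le H^r$. The function
\[
f(x)=\Big(2h-\min_{a\in A}\max_{i\le r}|x_i-a_i|\Big)_+
\]
is 1-Lipschitz, and $\E f(Y)\ge h/2$. Moreover,
\[
\nu_Q(f)\le2h\,H^r(4h+1/Q)^r\le2h\,(5hH)^r\le h/4 .
\]
The error of $\hat g$ is thus at least $h/4$.
\end{proof}

We now construct distributions with a small loss. Let $B\le Q$ be a power of two, and divide $[0,1]^r$ into $B^r$ congruent cells. Label the cells by the words $a\in\{0,\dots,M-1\}^q$, where $M^q=B^r$. Label the grid points in each cell by the group $\Gamma=(\Z/(Q/B)\Z)^r$, according to their position in the cell, and write $x_{a,u}\in\R^d$ for the grid point with label $u$ in cell $a$. Given tables $T_1,\dots,T_q:\{0,\dots,M-1\}\to\Gamma$, let $\mu_T$ be the uniform distribution on the $M^q$ points
\[
x_{a,\,T_1(a_1)+\dots+T_q(a_q)} .
\]

\begin{lemma}[Random tables fool the discriminator]\label{lem:tables}
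With $p=CS\log(SQ)$, there are tables such that
\[
\dF(\mu_T,\nu_Q)\le\frac{e\sqrt r}{B}\Big(\frac{4p}{M}\Big)^{q/2}+\frac\tau4 .
\]
\end{lemma}

\begin{proof}
Choose all table entries independently and uniformly. For $f\in\F$, let $f_a(u)$ be $f(x_{a,u})$ minus its average over $u\in\Gamma$. Then $|f_a|\le\sqrt r/B$, and
\[
X_f:=(\mu_T-\nu_Q)(f)=M^{-q}\sum_af_a\big(T_1(a_1)+\dots+T_q(a_q)\big).
\]
Condition on all tables except $T_j$, and group the terms by the value of $a_j$. The $M$ groups are independent and centered. By symmetrization, multiplying them by independent random signs $\epsilon_{j,a_j}$ costs at most a factor of two in the $L^p$ norm. The same argument applies after some signs have been inserted. Using it for $j=1,\dots,q$ gives
\[
\|X_f\|_p\le2^q\,\Big\|M^{-q}\sum_a\epsilon_{1,a_1}\cdots\epsilon_{q,a_q}\,f_a\big(T_1(a_1)+\dots+T_q(a_q)\big)\Big\|_p .
\]
Bonami's inequality \cite[Theorem 9.21]{odonnell} states that, for $p\ge2$, the $L^p$ norm of a polynomial of degree $q$ in independent signs is at most $(p-1)^{q/2}$ times its $L^2$ norm. Given the tables, the $L^2$ norm here is at most $M^{-q/2}\sqrt r/B$. Therefore $\|X_f\|_p\le(4p/M)^{q/2}\sqrt r/B$.

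By Lemma~\ref{lem:round}, there is a $(\tau/8)$-net with at most $e^p$ elements. The expected maximum of $|X_f|$ over this net is at most $e\max_f\|X_f\|_p$, and passing from the net to $\F$ adds at most $\tau/4$.
\end{proof}

To realize $\mu_T$ by a network, we use the \emph{ramps} $(\lambda(u-b)+1)_+-(\lambda(u-b))_+$. A ramp takes values in $[0,1]$ and equals the step $\mathbf 1\{u\ge b\}$ outside the interval $(b-1/\lambda,b)$. Any function of the digit $\lfloor Mu\rfloor$, for $0\le u<1$, is an affine function of $M-1$ steps.

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
Let $B$ be the largest power of two with $3B^r\le W$, and take $q=1$ and $M=B^r$. For small $c$, condition \eqref{eq:window} implies $S\le W$ and $B\le Q\le W^2$. Lemma~\ref{lem:tables} and \eqref{eq:window} then give
\[
\dF(\mu_T,\nu_Q)\le CW^{-1/r}\sqrt{\frac{S\log W}{W}}+\frac\tau4\le\frac\tau2 .
\]
The distribution $\mu_T$ is the law of a function of $\lfloor MZ_1\rfloor$. Replacing the steps by ramps gives generators in $\G_1(W)$ whose laws tend to $\mu_T$ in $\Was$ as $\lambda\to\infty$. One of them has loss at most $\tau$. Every member of $\G_1(W)$ is affine on each of at most $W+1$ slabs, so Proposition~\ref{prop:collapse} applies with $H=(W+1)^{1/r}$.

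For $r=1$, consider $\frac{15}{16}\mu_T+\frac1{16}\mu_0$. Since $\Was(\mu_0,\nu_Q)=1/(4Q)$, its loss is at most $\tau/2+1/(64Q)=\tau$. The quantile function of its first coordinate is continuous and piecewise linear, with slopes $0$ and $16$ and with $2M$ breakpoints. It is thus a 16-Lipschitz NN with one hidden layer of width $2M+1\le W$. Proposition~\ref{prop:collapse} applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Part (a) is Proposition~\ref{prop:affine}. In the proof of (b), constants may depend on all the fixed numbers. Let $J=D_g-2$, and let $M$ be the largest power of two with $3rM\le W_g$. Take $B=M^J\le Q$ and $q=rJ$, and label each cell by the first $J$ digits in base $M$ of each coordinate. Lemma~\ref{lem:tables} gives
\[
\dF(\mu_T,\nu_Q)\le CW_g^{-\theta}(\log W_g)^{q/2}+\tau/4 .
\]
For large $W_g$ this is at most $\tau/2$. Indeed, $\tau\ge cW_g^{-\alpha}$ in the first case of the theorem, and $\tau\ge cW_g^{-2\alpha}$ with $2\alpha<\theta$ in the second.

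Each of the first $J$ hidden layers extracts one digit from every latent coordinate. For each coordinate, the layer holds the current remainder $u$, the $M-1$ ramps that determine $\lfloor Mu\rfloor$, the partial index of the cell, and one coordinate of the partial sum of table entries, taken as nonnegative integers. This requires $2M+1$ neurons. The next remainder $Mu-\lfloor Mu\rfloor$, the next index and the next sums are affine functions of the layer. The last hidden layer reduces the sums modulo $Q/B$ with fewer than $q$ ramps per coordinate, and the output layer forms the grid point.

For large $W_g$, this network belongs to $\G(W_g,D_g)$. As $\lambda\to\infty$, its output stays bounded and is eventually exact for almost every input, so its law tends to $\mu_T$. Hence some generator has loss at most $\tau$. Let $H=(W_g+1)^{D_g-1}$, as in Lemma~\ref{lem:pieces}. Since $\alpha>D_g-1$, we have $Q\ge40rH$ for large $W_g$, and Proposition~\ref{prop:collapse} gives (b).
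\end{proof}

\begin{remark}[The error as a function of the width]
Let $r=d=1$, and fix $\nu_Q$ and a narrow discriminator as in Theorem~\ref{thm:upper}, with $S\ll Q$. Ignoring logarithms, the error over $\G(W,2)$ is at most $Q^{-1}(1+\sqrt{W/S})$. It is at least $1/W$ from $W=(SQ^2)^{1/3}$ until $W$ is of order $Q$. The error therefore stays at most $1/Q$ until $W$ reaches $S$, and later attains $(SQ^2)^{-1/3}$, which is its peak by \eqref{eq:mod}. A larger discriminator extends the range of harmless widths and lowers the peak. This agrees qualitatively with the experiments in \cite{gao}.
\end{remark}

\begin{remark}[Finite samples and other targets]
The lower bounds hold for any subclass that contains the one network constructed in the proof. This includes the compact subclasses given by a sufficiently large bound on the weights, for which exact minimizers exist. By \eqref{eq:emp}, the bounds then apply to empirical minimizers with probability tending to one as $m,n\to\infty$. Furthermore, if $\Was(\nu,\nu_Q)\le\tau/4$, then a $(\tau/2)$-minimizer for $\nu$ is a $\tau$-minimizer for $\nu_Q$. So the failure occurs on an open set of targets, including ones with smooth densities.
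\end{remark}

\subsection{Discriminators larger than the generator}

A deep generator has far fewer parameters than pieces. One may therefore hope that a discriminator polynomial in the size of the generator would already suffice. We rule this out under cryptographic assumptions.

A map between binary strings is \emph{$T$-pseudorandom} if no Boolean circuit with at most $T$ gates distinguishes its output on a uniform input from a uniform string with advantage greater than $1/T$. A family of maps on $\{0,1\}^\kappa$, $\kappa\ge1$, is \emph{shallow} if it is computed by threshold circuits of constant depth and size polynomial in $\kappa$. We consider two assumptions.
\begin{enumerate}
\item[(A)] There is a shallow family with $\kappa^2$ output bits that, for every $k$, is $\kappa^k$-pseudorandom for all large $\kappa$.
\item[(B)] There is a shallow family with $2\kappa$ output bits that, for some $b>0$, is $2^{b\kappa}$-pseudorandom for all large $\kappa$.
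\end{enumerate}
Local maps, in which each output bit depends on boundedly many input bits, are shallow. Thus (A) follows from the existence of local pseudorandom generators of polynomial stretch, the assumption used in \cite{chen}. Local generators with linear stretch and exponential security are studied in \cite{applebaum}.

\begin{theorem}[Polynomially larger discriminators do not suffice]\label{thm:crypto}
\leavevmode
\begin{enumerate}
\item[(a)] Assume \textup{(A)}. There are integers $a$ and $D_g$ such that, for every $k$ and all large $d=r$, some target $\nu_Q$ has the following property. Against every discriminator with $S\le d^k$, all $\tau$-minimizers over $\Gaff$ have error at most $d^{-k}$, while all $\tau$-minimizers over $\G(d^a,D_g)$ have error at least $d^{-aD_g}$.
\item[(b)] Assume \textup{(B)}. There are $\beta>0$, $r_0$ and $D_0$ such that, for fixed $r_0\le r\le d$ and $D_g\ge D_0$ and for all large $W_g$, some target $\nu_Q$ has the following property, with $K$ as in Lemma~\ref{lem:pieces}. Against every discriminator with $S\le K^\beta$, each $\tau$-minimizer over $\G(W_g,D_g)$ has at least $K^{1/(3r)}$ times the error of each $\tau$-minimizer over $\Gaff$.
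\end{enumerate}
\end{theorem}

\begin{proof}
Read $r\log_2Q$ output bits of a $T$-pseudorandom map as the index of a grid point, and let $\mu$ be the law of that point. We claim that, for an absolute constant $C_2$,
\begin{equation}\label{eq:fool}
T\ge(SQ)^{C_2}\quad\Longrightarrow\quad\dF(\mu,\nu_Q)\le\tau/2 .
\end{equation}
Given $f\in\F$, Lemma~\ref{lem:round} provides a circuit computing a function $\tilde f$ within $\tau/8$ of $f-f(0)$. On the grid, $\tilde f$ takes values in an interval of length $2\sqrt r$. Integrating the advantages of the tests $\mathbf 1\{\tilde f>u\}$ over $u$ gives $|(\mu-\nu_Q)(f)|\le2\sqrt r/T+\tau/4$, which proves \eqref{eq:fool}.

As in the proof of Theorem~\ref{thm:deep}, $J$ hidden layers extract and store $\kappa=rJ\log_2M$ uniform bits, outside an event of arbitrarily small probability. On Boolean inputs, a threshold gate equals a sufficiently steep ramp. Let $\Delta$ be the depth of the threshold circuits. Then $\mu$ is a $\Was$ limit of laws of generators with depth $J+\Delta+1$ and width at most $3rM+\kappa^{a_0}$, for a constant $a_0$.

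(a) Take $M=2$, $J=1$, $\kappa=d$, $D_g=\Delta+2$ and $a=\lceil a_0\rceil+2$, and let $H=(d^a+1)^{D_g-1}$. Choose a power of two $Q$, polynomial in $d$, so large that $Q\ge40dH$ and the bound of Proposition~\ref{prop:affine} is at most $d^{-k}$. For large $d$ we have $d\log_2Q\le d^2$, and (A) gives the hypothesis of \eqref{eq:fool}. Proposition~\ref{prop:collapse} yields the lower bound $1/(160H)\ge d^{-aD_g}$.

(b) Take $r_0=\lceil4C_2/b\rceil$, $D_0=4\Delta+1$ and $\beta=b/(4C_2)$. Let $J=D_g-1-\Delta\ge\frac34(D_g-1)$, let $M$ be the largest power of two with $6rM\le W_g$, and let $Q=M^{2J}=2^{2\kappa/r}$. For large $W_g$, the network fits in $\G(W_g,D_g)$ and $K\le2^{2\kappa}$. Hence $(SQ)^{C_2}\le2^{b\kappa}$. With $H=(W_g+1)^{D_g-1}$, the ratio $Q/H$ is at least a constant multiple of $K^{1/(2r)}$. Propositions~\ref{prop:affine} and~\ref{prop:collapse} complete the proof.
\end{proof}

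\section{Conclusion}

The deterioration suggested in \cite{gao} can be caused by the WGAN objective itself: with a weak discriminator, mode collapse can be the only way to minimize the loss. In fixed dimension, a discriminator that matches the number of linear pieces of the generator prevents this. For the shallow class of Theorem~\ref{thm:shallow} and narrow discriminators, we determined the threshold and the worst possible error up to logarithms.

Some questions remain open. For deep generators, our unconditional lower bound needs a discriminator with fewer parameters than the width of the generator. Beyond that range it is conditional, and it matches the sufficient size only up to a power. For wide discriminators, the upper bounds count neurons while the lower bounds count parameters. Finally, a Lipschitz constraint on the generator does not remove the failure in Theorem~\ref{thm:shallow} when $r=1$, and it would be useful to know which regularization does.

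\appendix

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

Subtract from every neuron its value at $x=0$. Since each neuron is 1-Lipschitz, the centered values have modulus at most $\sqrt d$ on $[0,1]^d$. Consider a sorted pair whose centered inputs are $a$ and $b$, and let $w$ be the first input minus the second at $x=0$. The centered outputs are
\[
\max\{a-(-w)_+,\,b-w_+\}\qquad\text{and}\qquad\min\{a+w_+,\,b+(-w)_+\}.
\]
They do not change if $w$ is truncated to $[-2\sqrt d,2\sqrt d]$. Thus $f-f(0)$ is described on the cube by at most $S$ numbers in this interval, namely the weights and the offsets $w$.

Round these numbers, the inputs and all intermediate values to accuracy $\zeta\le1/S$. After the first layer the largest error is $E_1\le Cd\zeta$. The constraint on the original weights gives
\[
E_{j+1}\le E_j+W_f\zeta(\sqrt d+E_j)+2\zeta .
\]
As $W_fD_f\zeta\le1$, the output changes by at most $CS^2\zeta$. Choose a dyadic $\zeta$ of order $\eta/S^2$ that makes this at most $\eta/2$. The rounded computation is a Boolean circuit of the stated size. There are at most $(S/\eta)^{CS}$ rounded parameter vectors, and choosing one $f$ for each vector that occurs gives an $\eta$-net. \qed

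\section{Proof of Proposition~\ref{prop:affine}}\label{app:affine}

In this proof, $\mathcal O(\cdot)$ hides a factor $(2d)^C$ with $C$ absolute. Since $\F$ is invariant under translations, we may take $Z$ uniform on $[-\frac12,\frac12]^r$ and center $\mu_0$ and $\nu_Q$ accordingly. Let $Y=AZ+b$ be a $\tau$-minimizer with law $\mu$. Comparison with the generator $z\mapsto(z,0)$ gives
\[
\eta:=\dF(\mu,\mu_0)\le2\Was(\mu_0,\nu_Q)+\tau\le3\sqrt r/Q .
\]
It suffices to prove that $\Was(\mu,\mu_0)=\mathcal O(\eta)$. Testing with $|x_i|$ gives $\E|Y_i|\le\eta$ for $i>r$ and $\E|Y_i|\le1+\eta$ for $i\le r$. The first bound lets us discard the last $d-r$ coordinates, so that $A$ is square. The second proves the claim unless $\eta$ is smaller than a suitable fixed negative power of $2d$, which we now assume.

By Jensen's inequality, $|b_i|\le\E|Y_i|$ and $|A_{ij}|\le4\E|Y_i|$. Hence $Y=\mathcal O(1)$ surely. On an interval $[-T,T]$, a polynomial $\psi$ satisfies
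\[
\psi(u)=\text{const}+\frac{\psi'(T)+\psi'(-T)}2\,u+\frac12\int_{-T}^T\psi''(v)\,|u-v|\,dv .
\]
Every monomial of degree at most four in two variables is a fixed combination of powers of linear forms. It follows that the corresponding moments of $Y$ and $Z$, and therefore their cumulants, differ by $\mathcal O(\eta)$. The coordinates of $Z$ are independent, with variance $1/12$ and fourth cumulant $-1/120$. Comparing means, covariances and the joint cumulants of $(Y_i,Y_i,Y_i,Y_k)$ gives
\[
b=\mathcal O(\eta),\qquad AA^\top=\mathrm{Id}+\mathcal O(\eta),\qquad A^{(3)}A^\top=\mathrm{Id}+\mathcal O(\eta),
\]
where $A^{(3)}$ has entries $A_{ij}^3$. The second relation shows that $\|A^{-1}\|\le2$. Subtracting it from the third gives $A_{ij}^3-A_{ij}=\mathcal O(\eta)$.

Thus $A=A_0+\mathcal O(\eta)$ for a matrix $A_0$ with entries in $\{0,\pm1\}$. The integer matrix $A_0A_0^\top$ must equal the identity, so $A_0$ is a signed permutation matrix. Then $A_0Z$ has the law of $Z$, and $\E|Y-A_0Z|=\mathcal O(\eta)$. \qed

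\end{document}
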